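# The limits of *p*-to-*e* calibration in knockoff-assisted variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biswas and Ramdas (2026) use knockoffs to obtain two sets of $p$-values, calibrate the first set into $e$-values, and use these as weights in three Benjamini–Hochberg-type methods. They ask for an optimal calibrator. We answer this asymptotically for $m$ variables, polynomially sparse signals and known noise variance. We consider designs whose least squares correlation matrix has bounded norm and off-diagonal row sums of squares close to some $\kappa>0$. The knockoff matrix must satisfy a weak dependence condition, which always holds in designs made of small orthogonal blocks. Over a fixed range of sparsity exponents, the best knockoff matrix and calibrator make the non-adaptive method as powerful as least squares Benjamini–Hochberg at level $\alpha/\{c(\kappa)\log m\}$, with $c(\kappa)>0$ explicit. Thus calibration reduces the Benjamini–Yekutieli correction by only a constant factor. Once $\kappa$ exceeds a threshold near $0.40$, every optimal choice makes almost all second-stage $p$-values asymptotically pure noise. The Storey-adaptive method must pay a strictly higher power of $\log m$, which we determine. When all sparsity exponents are considered, the method with normalized weights loses a constant fraction of the sample with every calibrator. We find its best efficiency for homogeneous knockoffs. For the standard knockoffs of an orthogonal design it is $(1+\sqrt5)/4$.

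**Keywords:** False discovery rate; Knockoffs; Calibrator; Minimax lower bound; Benjamini–Yekutieli method.

**MSC (2020):** 62J15; 62C20; 62J05.

## 1 Introduction

Suppose that $Y\sim N_n(X\beta,\sigma^2I_n)$, where $X$ is a fixed $n\times m$ matrix of full column rank and $n\ge 2m$. We wish to test
$$H_j:\beta_j=0,\qquad j=1,\dots,m,$$
against two-sided alternatives, with the false discovery rate (FDR) at most $\alpha$. Throughout, $\sigma$ is known and equal to one. Write $\Sigma=X^\top X$. The Benjamini–Hochberg (BH) method can exceed its level for correlated two-sided Gaussian tests (Dobriban, 2026; Lei, 2026). The Benjamini–Yekutieli (BY) method is always valid, but it divides $\alpha$ by about $\log m$.

Sarkar and Tang (2022) avoid this correction by means of the knockoffs of Barber and Candès (2015). A diagonal matrix $D$ with $0\prec D\prec2\Sigma$ determines a knockoff copy of $X$, and with it two independent estimators
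$$\hat\beta^{(1)}\sim N_m\big(\beta,(\Sigma-D/2)^{-1}\big),\qquad \hat\beta^{(2)}\sim N_m\big(\beta,(D/2)^{-1}\big).\tag{1.1}$$
Let $P^{(1)}_j$ and $P^{(2)}_j$ be the corresponding two-sided $p$-values. Biswas and Ramdas (2026) observed that the method of Sarkar and Tang is BH applied to $P^{(2)}_j/g(P^{(1)}_j)$, for an all-or-nothing calibrator $g$. They proposed three methods with a general $g$ and recommended a continuous bounded calibrator. They left the optimal choice of $g$ open.

The main idea of this paper is that the factor $\log m$ returns through the calibrator. In a correlated design, information given to $\hat\beta^{(2)}_k$ is partly taken from the other variables, so an efficient $D$ must be small. The calibrator must then do nearly all the work. It has a unit budget to spread over about $\log m$ scales of $p$-values, and an unknown sparsity level selects one of them. We turn this into matching lower and upper bounds.

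**Contributions of the paper.** The following hold for sparse signals and non-random calibrators, under the conditions on the design and on $D$ stated in Section 3.

- We optimize the non-adaptive method jointly over $D$ and $g$, including the leading constant of its $\log m$ penalty. Above an explicit correlation threshold, the optimal second stage serves only as a randomization.
- We show that the best Storey-adaptive method pays a strictly higher power of $\log m$ than BY, and we find the exponent.
- We bound the efficiency of the method with normalized weights away from one in correlated designs. For homogeneous knockoffs we find its exact supremum, which power calibrators approach.

Section 2 reviews the methods and the earlier power results. Section 3 states the two theorems, and Section 4 constructs the optimal calibrators. Section 5 gives examples, and Section 6 discusses the scope of the results. The proofs are in the appendices.

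## 2 Review of related methods

### 2.1 General procedures

Given inputs $q_1,\dots,q_m$, the method of Benjamini and Hochberg (1995) rejects the hypotheses with the $R$ smallest inputs, where $R=\max\{i:q_{(i)}\le i\alpha/m\}$, or $R=0$ if there is no such $i$. Benjamini and Yekutieli (2001) replace $\alpha$ by $\alpha/\ell_m$, where $\ell_m=\sum_{i\le m}1/i$. Below, BY is always applied to the least squares $p$-values.

A calibrator is a nonincreasing $g:[0,1]\to[0,\infty]$ with $\int_0^1g\le1$ (Vovk and Wang, 2021). The view of BY as spreading a unit budget over scales goes back to Blanchard and Roquain (2008); see also Wang and Ramdas (2022). Xu and Ramdas (2023) improve BY by applying BH to a uniform variable divided by calibrated $e$-values.

Ignatiadis, Wang and Ramdas (2024) showed that independent $e$-values may be used as weights without normalization, and that this can increase power. For a single test, they also computed the efficiency of a likelihood ratio weight with a known alternative. Our problem differs in that one calibrator must serve many alternatives.

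### 2.2 Knockoff-assisted procedures

Let $S_j=g(P^{(1)}_j)$ and fix $\lambda\in(0,1)$. The methods of Biswas and Ramdas (2026) are as follows.

- *Method 1* applies BH to $P^{(2)}_j/S_j$.
- *Method 2* applies BH to $\hat\pi_0P^{(2)}_j/\{S_j\,\mathbb I(P^{(2)}_j\le\lambda)\}$, where
$$\hat\pi_0=\frac{1+\sum_k\mathbb I(P^{(2)}_k>\lambda)}{m(1-\lambda)}.$$
- *Method 3* sets $W_j=mS_j/\sum_kS_k$. It applies the step-up rule with critical values $\min(\hat\delta_0\lambda,i\alpha/m)$ to $\hat\delta_0P^{(2)}_j/W_j$, where
$$\hat\delta_0=\frac{\max_kW_k+\sum_kW_k\mathbb I(P^{(2)}_k>\lambda)}{m(1-\lambda)}.$$

A hypothesis with $S_j=0$ is never rejected. For known $\sigma$, each method has FDR at most $\alpha$ for every $D$ and $g$. This follows from Ignatiadis, Wang and Ramdas (2024) and Biswas and Chattopadhyay (2023); see Remark 1 of Biswas and Ramdas (2026). Sarkar and Tang use $g(p)=\alpha^{-1/2}\mathbb I(p\le\sqrt\alpha)$, and Biswas and Ramdas recommend $g(p)=\alpha^{-1}(1-p^{\alpha/(1-\alpha)})$. Both papers compare power empirically.

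The closest lower bounds that we know are those of Li and Fithian (2021). They interpret (1.1) as a splitting of information, and show that every fixed-$X$ knockoff filter can be powerless when $\Sigma^{-1}$ has large eigenvalues with dense eigenvectors. Our designs have no such eigenvalues.

Ke, Liu and Ma (2020) derive rare/weak phase diagrams for knockoff filters, and our second theorem uses the same asymptotic scale. Abraham, Castillo and Roquain (2021) locate the sparse multiple testing boundary to within $o(1)$ in the signal size. Our first theorem concerns the finer scale on which BH and BY differ.

## 3 Limits of the calibrated methods

All the methods are invariant under a rescaling of the columns of $X$, with $D$ rescaled accordingly. We may therefore assume that $\Omega=\Sigma^{-1}$ has unit diagonal. Put
$$\eta_j=\frac1{[(\Sigma-D/2)^{-1}]_{jj}},\qquad \theta_j=\frac{D_{jj}}2,\qquad \kappa_j=\sum_{k\ne j}\Omega_{jk}^2,\qquad L=\log m .$$
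The standardized statistics are $Z^{(1)}_j\sim N(\sqrt{\eta_j}\beta_j,1)$ and $Z^{(2)}_j\sim N(\sqrt{\theta_j}\beta_j,1)$. The design, $D$ and the calibrators are non-random and may depend on $m$. All limits are as $m\to\infty$.

**Condition 1.** The operator norm $\|\Omega\|$ is bounded, and $m^{-1}\sum_j|\kappa_j-\kappa|=O(1/L)$ for a constant $\kappa>0$.

We call $D$ *regular* if the largest eigenvalue $\Lambda$ of the correlation matrix of $\hat\beta^{(1)}$ is $m^{o(1)}$. If $\Sigma$ is block diagonal with blocks of size $m^{o(1)}$, every $D$ is regular. Under Condition 1, $D\preceq2(1-\delta_m)\Sigma$ implies $\Lambda\le\|\Omega\|/\delta_m$, so $\delta_m=m^{-o(1)}$ is also sufficient.

The coefficients are independent. Each equals $\mu>0$ with probability $\varepsilon=m^{-\gamma}$ and is zero otherwise. *Power* is the expected number of true rejections divided by $m\varepsilon$.

Fix a target power $\psi\in(0,1)$ and an interval $\Gamma=[\gamma_0,\gamma_1]$ with $0<\gamma_0<\gamma_1<1$. Let $z(p)=\Phi^{-1}(1-p/2)$ and
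$$\mu(\gamma,K)=z(\alpha\psi\varepsilon/K)+\Phi^{-1}(\psi).$$
For large $K$, this is asymptotically the signal size at which least squares BH at level $\alpha/K$ has power $\psi$. The *price* of a method is
$$K_m=\inf\{K\ge1:\ \text{power}\ge\psi\text{ for all }\gamma\in\Gamma\text{ and all }\mu\ge\mu(\gamma,K)\}.$$
It is the factor by which the method effectively divides $\alpha$.

To state the optimal price, let $\zeta\sim N(0,1)$, $\bar\Phi=1-\Phi$, and $f(z)=-\log\{2\bar\Phi(|z|)\}$. Define
$$H(v)=\mathbb Ef(\zeta+\sqrt{2v}),\qquad F_\kappa(v)=(1+\kappa)v-H(v),\qquad C_\alpha=\frac{\alpha}{-\log(1-\alpha)},$$
$$J_\kappa(\tau)=C_\alpha\int_\Gamma e^{F_\kappa(\gamma\tau)}\,d\gamma,\qquad c(\kappa)=\min_{\tau\ge0}J_\kappa(\tau),\qquad \kappa_*=2\int_0^\infty\frac{z\varphi(z)^2}{\bar\Phi(z)}\,dz-1 .$$
Numerical integration gives $\kappa_*\approx0.40$. By Lemma A.2, $J_\kappa$ has a unique minimizer $\tau_\kappa$, and $c(\kappa)>0$.

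**Theorem 3.1.** *Suppose that Condition 1 holds. Consider any regular $D$ and any calibrators, allowing a different calibrator $g_j$ for each hypothesis.*

1. *Method 1 satisfies $\liminf K_m/\log m\ge c(\kappa)$. The regular choice in Section 4 gives $K_m/\log m\to c(\kappa)$.*
2. *If $\kappa\ge\kappa_*$, then $\tau_\kappa=0$ and $c(\kappa)=C_\alpha(\gamma_1-\gamma_0)/e$. Every choice for which Method 1 has $K_m/\log m\to c(\kappa)$ then satisfies*
$$\frac1m\sum_j\min(1,\theta_j\log m)\to0.\tag{3.1}$$
*If $\kappa<\kappa_*$, then $\tau_\kappa>0$ and $c(\kappa)$ is strictly smaller. As $\kappa\downarrow0$, $c(\kappa)\asymp\sqrt\kappa$.*
3. *Method 2 satisfies*
$$K_m\ge(\log m)^{1+\kappa\gamma_1/(2\gamma_0)-o(1)},$$
*and the regular choice in Section 4 attains this exponent.*
4. *BY satisfies $K_m/\log m\to1$.*

*Proof.* See Appendix A.

**Remark 1.** The signal sizes $\mu(\gamma,K)$ at stake are of order $\sqrt{\log m}$. So (3.1) says that, for all but $o(m)$ indices, $P^{(2)}_j$ is asymptotically uniform even when $H_j$ is false. For $\kappa\ge\kappa_*$, the optimal method of Section 4 is thus a randomized BY-type method, of the kind studied by Xu and Ramdas (2023).

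Method 3 and the bounded calibrators lose more, and a coarser criterion suffices for them. Let $\mu=\sqrt{2r\log m}$. The *efficiency* of a method is the supremum of those $E\ge0$ for which its power tends to one for every fixed $\gamma\in(0,1)$ and $r$ with $rE>\gamma$. The power of BY tends to one whenever $r>\gamma$. Since $r$ is proportional to the sample size, efficiency is the fraction of the sample that the method effectively uses.

We call a sequence of calibrators *nearly bounded* if $\int g=1$ and $g(0)=m^{o(1)}$. This includes both calibrators of Section 2.2.

**Theorem 3.2.** *Let $D$ be regular, and let the calibrator be common to all hypotheses.*

1. *Suppose that $\eta_j\to\eta>0$ and $\theta_j\to\theta>0$ uniformly in $j$. The supremum of the efficiency of Method 3 over all sequences of calibrators is*
$$\frac{\theta+\sqrt{\theta^2+4\eta\theta}}2 .\tag{3.2}$$
*For comparison, the supremum is $\theta+\eta$ for Methods 1 and 2. Over nearly bounded calibrators it is $\theta$ for all three methods.*
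2. *Suppose instead that Condition 1 holds. The efficiency of Method 3 is at most $1/(2\sqrt{1+\kappa}-1)<1$. With nearly bounded calibrators, the efficiency of each method is at most $1/(1+\kappa)$.*

*Proof.* See Appendix B.

**Remark 2.** The value (3.2) lies strictly between $\theta$ and $\theta+\eta$. A flat calibrator wastes the first stage. A steep one lets a few unusually large signal statistics absorb the normalized weights. Removing the cap $\hat\delta_0\lambda$ from the critical values cannot eliminate the loss: in the setting of part 1, the efficiency under FDR control is then at most $\sqrt{\theta^2+2\eta\theta}<\theta+\eta$. This is also proved in Appendix B.

## 4 Optimal calibration

**The calibrator for Methods 1 and 2.** For $\gamma$ in a neighbourhood of $\Gamma$, define
$$M_*(\gamma)=\frac1\alpha\left[1-\exp\left\{-\frac{\alpha}{c(\kappa)}\int_{\gamma_0}^{\gamma}e^{F_\kappa(u\tau_\kappa)}du\right\}\right].$$
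Then $M_*(\gamma_0)=0$, $M_*(\gamma_1)=1$, and
$$M_*'(\gamma)=\{1-\alpha M_*(\gamma)\}\,e^{F_\kappa(\gamma\tau_\kappa)}/c(\kappa).\tag{4.1}$$
We take
$$g_*(p)=\frac{A_m}{pL}\,M_*'\!\left(\frac{\log(1/p)}L\right)\quad\text{for }\ \gamma_0L-\sqrt L\le\log\frac1p\le\gamma_1L+\sqrt L .\tag{4.2}$$
We set $g_*=0$ for larger $p$, and extend it continuously as a constant for smaller $p$. The constant $A_m$ makes $\int g_*=1$, and $A_m\to1$. Since $\log M_*'$ is Lipschitz, $g_*$ is nonincreasing for large $m$.

When $\kappa\ge\kappa_*$, this is a truncated power calibrator, proportional to $p^{-1+a/L}$ with $a=-\log(1-\alpha)/(\gamma_1-\gamma_0)$.

**The knockoff matrix.** We take $\theta_j=\tau/L$ for all $j$, where
$$\tau=\tau_\kappa+\frac1L\quad\text{for Method 1},\qquad \tau=\frac{\log L+(\log L)^{2/3}}{2\gamma_0}\quad\text{for Method 2}.\tag{4.3}$$
Method 2 needs the larger value because it cannot reject when $P^{(2)}_j>\lambda$. Neither (4.2) nor (4.3) depends on $\psi$. The resulting methods keep the finite-sample FDR guarantee of Section 2.2.

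**The calibrator for Method 3.** Let $\chi_*\in(0,1)$ solve $\eta\chi^2=\theta(1-\chi)$. For $0<\chi<\chi_*$, the calibrator $(1-\chi)p^{-\chi}$ has efficiency at least $\theta+\chi\eta$. This tends to (3.2) as $\chi\uparrow\chi_*$.

## 5 Examples

**Paired variables.** Let $\Sigma$ consist of $2\times2$ blocks with correlation $\rho\ne0$. Then $\kappa=\rho^2$ and every $D$ is regular, so the lower bounds cover all knockoff matrices. Conclusion (3.1) applies when $|\rho|\ge\sqrt{\kappa_*}\approx0.63$.

**Autoregressive design.** Let $\Sigma$ be $(\rho^{|j-k|})$ before rescaling. This is the population covariance in the simulations of Biswas and Ramdas (2026). Its inverse is tridiagonal, and $\kappa_j=2\rho^2/(1+\rho^2)^2$ for all but four indices. The table gives the results for their three values of $\rho$, with the efficiency bounds of Theorem 3.2(2) rounded up.

| $\rho$ | $\kappa$ | Efficiency bound, nearly bounded $g$ | Efficiency bound, Method 3 | $\tau_\kappa=0$ |
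|---|---|---|---|---|
| 0.1 | 0.020 | 0.981 | 0.981 | no |
| 0.5 | 0.320 | 0.758 | 0.771 | no |
| 0.9 | 0.494 | 0.670 | 0.693 | yes |

**Orthogonal design.** For $\Sigma=D=I$ we have $\eta=\theta=1/2$. By Theorem 3.2(1), the best efficiency is $1/2$ with nearly bounded calibrators. With unrestricted calibrators it is $(1+\sqrt5)/4\approx0.809$ for Method 3, and $1$ for Methods 1 and 2.

## 6 Remarks

Our results are asymptotic and concern a vanishing proportion of signals. They do not conflict with the simulations of Biswas and Ramdas (2026), in which $m\le100$ and at least a fifth of the variables are signals. A price of order $\log m$ is also a second-order loss, since it corresponds to a relative increase of order $\log\log m/\log m$ in the sample size. The losses in Theorem 3.2 are constant fractions of the sample.

We have not treated an estimated variance, or irregular $D$ in designs where such matrices exist. The lower bounds also require the calibrators to be fixed before $Y$ is seen. They do not cover calibrators learned from $\hat\beta^{(1)}$, conditional calibration (Fithian and Lei, 2022), or weights that exploit sparsity across variables (Sengupta and Janson, 2026). Under its assumptions, Theorem 3.1 shows that tuning $D$ and $g$ alone cannot remove the factor $\log m$ from Method 1.

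## Appendix A

We prove four lemmas and then Theorem 3.1. We write $\operatorname{av}_j$ for $m^{-1}\sum_j$, and $C$ for positive constants that do not depend on $m$.

**Lemma A.1.**

*(a) For every $D$, $\ \eta_j+\theta_j\le1-\sum_{k\ne j}\Omega_{jk}^2\theta_k$. If $\|\Omega\|$ is bounded and $\theta_j\equiv\theta\to0$ with $\theta>0$, then $D$ is eventually feasible, is regular, and has $\eta_j=1-(1+\kappa_j)\theta+O(\theta^2)$ uniformly in $j$.*

*(b) If $N=\sum_jI_j$, where $I_j$ is an indicator depending only on $(\beta_j,Z_j^{(1)},Z_j^{(2)})$, then $\operatorname{Var}N\le\Lambda\,\mathbb EN$.*

*Proof.* (a) We have $\eta_j=\min\{v^\top(\Sigma-D/2)v:v_j=1\}$. Taking $v$ to be the $j$th column of $\Omega$ gives the inequality. The second claim follows from $(\Sigma-\theta I)^{-1}=\Omega+\theta\Omega^2+O(\theta^2)$ in operator norm.

(b) This is the standard Hermite expansion argument. Let $\xi$ be the standardized first-stage noise, with correlation matrix $V$. Given $\xi$, the $I_j$ are independent. Expand $\mathbb E(I_j\mid\xi_j)$ in orthonormal Hermite polynomials, and let $a_k\in\mathbb R^m$ collect the coefficients of degree $k$. Then
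$$\operatorname{Var}\mathbb E(N\mid\xi)=\sum_{k\ge1}a_k^\top V^{\circ k}a_k\le\Lambda\sum_{k\ge1}\|a_k\|^2,$$
because $(\Lambda I-V)\circ V^{\circ(k-1)}\succeq0$ by the Schur product theorem. Adding the conditional variances gives $\operatorname{Var}N\le\Lambda\sum_j\operatorname{Var}I_j\le\Lambda\,\mathbb EN$. ∎

**Lemma A.2.** *The function $H$ is increasing, Lipschitz and strictly concave, with $H(0)=1$ and $H'(0)=1+\kappa_*$. Moreover, $H(v)\ge v$ and $H(v)=v+\frac12\log(1+v)+O(1)$. For $\kappa>0$, $J_\kappa$ has a unique minimizer $\tau_\kappa$, which is zero exactly when $\kappa\ge\kappa_*$. Finally, $c(\kappa)\asymp\sqrt\kappa$ as $\kappa\downarrow0$.*

*Proof.* The variable $f(\zeta)$ is standard exponential, so $H(0)=1$. The usual Gaussian tail bounds give $f(z)\ge z^2/2$ and $f(z)=z^2/2+\log(1+|z|)+O(1)$. These imply the two estimates of $H$.

The derivative of $f(\sqrt y)$ at $y=z^2$ is $\varphi(z)/\{2z\bar\Phi(z)\}$. It is strictly decreasing, because
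$$\frac{z\bar\Phi(z)}{\varphi(z)}=\int_0^\infty e^{-u-u^2/(2z^2)}\,du .$$
Hence the sequence $u_k=\mathbb Ef\{(\chi^2_{2k+1})^{1/2}\}$ is increasing and strictly concave. The Poisson representation of the noncentral chi-square law gives $H(v)=\sum_ku_ke^{-v}v^k/k!$. Therefore $H'>0$, $H''<0$, and
$$H'(0)=u_1-u_0=\mathbb E\{(\zeta^2-1)f(\zeta)\}=\mathbb E\{\zeta f'(\zeta)\}=1+\kappa_* .$$
It follows that $J_\kappa$ is strictly convex and tends to infinity, and that $J_\kappa'(0)$ has the sign of $\kappa-\kappa_*$.

Finally, $e^{F_\kappa(v)}\asymp e^{\kappa v}/\sqrt{1+v}$. For $\kappa\le1$ the right side is at least $\sqrt\kappa$, and it is $O(\sqrt\kappa)$ at $v=\gamma/\kappa$ for $\gamma\in\Gamma$. ∎

For $a\ge0$, let $B_a(p)=\Pr\{|\zeta+a|\ge z(p)\}$. This function is concave in $p$, since $B_a'(p)=e^{-a^2/2}\cosh\{az(p)\}$.

**Lemma A.3.** *Let $0\le\log K=O(\log L)$, and put*
$$t_*=\alpha\psi\varepsilon/K,\qquad \mu=\mu(\gamma,K),\qquad h=\varphi\{\Phi^{-1}(\psi)\}/\sqrt{2\gamma L}.$$
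*Let $a=\mu\sqrt{1-d/L}$ and $p=t_*e^y$. Uniformly for $\gamma\in\Gamma$ and $|y|,|d|\le\log^3L$,*
$$B_a(p)=\psi+h\{y-\gamma d+o(1)\},\qquad pB_a'(p)=h\{1+o(1)\}.$$

*Proof.* Let $x=\sqrt{2\gamma L}$. We have $z(t_*)=x+O(\log L/x)$, and $f'(z)=z+O(1/z)$ as $z\to\infty$. Thus $z(p)=z(t_*)-\{y+o(1)\}/x$. Also $a=\mu-\{\gamma d+o(1)\}/x$. Consequently
$$a-z(p)=\Phi^{-1}(\psi)+\{y-\gamma d+o(1)\}/x .$$
With $z=z(p)$, substitute this into $B_a(p)=\Phi(a-z)+\bar\Phi(a+z)$ and $pB_a'(p)=\{\varphi(a-z)+\varphi(a+z)\}\bar\Phi(z)/\varphi(z)$. ∎

We treat Methods 1 and 2 together by setting $\lambda=\hat\pi_0=1$ for Method 1. Say that $j$ *passes at $t$* if $P^{(2)}_j\le\min\{\lambda,tg_j(P^{(1)}_j)\}$. Let $A_j(t)$ and $Q_j(t)$ be the probabilities of passing when $\beta_j=0$ and $\beta_j=\mu$, and let $A$ and $Q$ be their averages over $j$. Then $A_j(t)\le t$, and $Q_j(t)$ is nondecreasing in the means of both statistics.

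**Lemma A.4.** *Let $D$ be regular and fix $\delta>0$. Uniformly over $\gamma\in\Gamma$, $\mu$, the calibrators, and $t\in[\varepsilon/C,C\varepsilon]$, the following hold.*

*(a) If $t-\alpha A(t)\ge(1+\delta)\alpha\psi\varepsilon$ and $Q(t)\le\psi$, the power is at most $Q(t)+o(1/L)$.*

*(b) If $t-\alpha A(t)\le(1-\delta)\alpha\psi\varepsilon$ and $Q(t)\ge\psi$, the power is at least $Q(t)-o(1/L)$.*

*Proof.* Let $N(u)$ count the indices that pass at $u$. The method rejects those that pass at $\hat t$, the largest $u$ with $\hat\pi_0u\le\alpha N(u)/m$. The estimator $\hat\pi_0$ has mean $1+O(\varepsilon)$ and variance $O(1/m)$. The function $\mathbb EN(u)/m=(1-\varepsilon)A(u)+\varepsilon Q(u)$ vanishes at zero. It is concave, by the concavity of $B_a$ applied conditionally on $P^{(1)}_j$.

In case (a), there is therefore a fixed $\delta'>0$ such that $\alpha\mathbb EN(u)/m\le(1+\delta')^{-4}u$ for all $u\ge t$. Put $t_i=t(1+\delta')^i$. If $t_{i-1}<\hat t\le t_i$ and $\hat\pi_0\ge(1+\delta')^{-1}$, then $\alpha N(t_i)/m\ge(1+\delta')^{-2}t_i$. By Lemma A.1(b) and Chebyshev's inequality, this has probability $O\{\Lambda/(mt_i)\}$. Summing over $i\ge1$ gives $\Pr(\hat t>t)=O\{\Lambda/(m\varepsilon)\}$.

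In case (b), $\alpha\mathbb EN(t)/m\ge(1+\delta')t$ for some fixed $\delta'>0$. Chebyshev's inequality gives $\Pr(\hat t<t)=O\{\Lambda/(m\varepsilon)\}$.

The number of signals has second moment $O(m^2\varepsilon^2)$. By the Cauchy–Schwarz inequality, the exceptional events change the power by $O[\{\Lambda/(m\varepsilon)\}^{1/2}]=o(1/L)$. ∎

### Proof of Theorem 3.1

Steps 1 and 2 are common to the two lower bounds. In both steps, $K$ is as in Lemma A.3, and $\delta>0$ and $\kappa'\in(0,\kappa)$ are fixed. Put
$$T=\log^2L,\qquad \tau_j=\min(L\theta_j,T),\qquad \bar\tau=\operatorname{av}_j\tau_j,\qquad d_j=\sum_{k\ne j}\Omega_{jk}^2\tau_k .$$
Condition 1 and Lemma A.1(a) give
$$d_j\le CT,\qquad \operatorname{av}_jd_j=\kappa\bar\tau+o(1),\qquad \eta_j+\theta_j\le1-d_j/L.\tag{A.1}$$

**Step 1: the budget of the calibrators.** Let $G_j(y)$ be the length of the interval $\{p:g_j(p)\ge y\}$. Put
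$$\omega_j(v)=e^vG_j(e^v),\qquad M(s)=\operatorname{av}_j\int_{-\infty}^s\omega_j(v)\,dv .$$
Since $\int_{-\infty}^s\omega_j=\int_0^1\min(g_j,e^s)$, we have $0\le M\le1$ and $A(e^{-s})\le e^{-s}M(s)$.

Let $\mathcal I=[\gamma_0L+C_0,\gamma_1L-C_0]$. To each $s\in\mathcal I$ attach the threshold $t=e^{-s}$ and the sparsity $\varepsilon=m^{-\gamma}$ defined by
$$(1+\delta)\alpha\psi\varepsilon=t\{1-\alpha M(s)\}.\tag{A.2}$$
Then $\gamma=s/L+O(1/L)$, and $\gamma\in\Gamma$ if the constant $C_0$ is large enough. The first hypothesis of Lemma A.4(a) holds. Take $\mu=\mu(\gamma,K)$, so that $\mu\le\sqrt{2s}+C_1$ for a constant $C_1>0$. Define
$$b_j(s)=(\sqrt{2s}+C_1)\sqrt{\tau_j/L},\qquad U_j(s)=f\{\zeta+b_j(s)\},\qquad \mathcal E=\{|\zeta|\le\log L\}.$$
We have $\Pr(\mathcal E^c)=o(1/L)$. Uniformly in $j$ and $s$,
$$b_j^2/2=\gamma\tau_j+o(1),\qquad \mathbb E(U_j;\mathcal E)=H(\gamma\tau_j)+o(1).$$
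On $\mathcal E$ we have $0\le U_j\le CT$. Since $|f'(z)|\le1+|z|$, the Lipschitz constant of $s\mapsto U_j(s)$ on this event is $O(T/L)$. Put
$$w_j(s)=\mathbb E[\omega_j\{s-U_j(s)\};\mathcal E],\qquad w(s)=\operatorname{av}_jw_j(s).$$

Let $\mathcal I'$ be the set of $s\in\mathcal I$ with $M(s)-M(s-\sqrt L)\le L^{-1/4}$. The integral of this difference over the real line is at most $\sqrt L$, so $|\mathcal I\setminus\mathcal I'|\le L^{3/4}$. For $s\in\mathcal I'$ and on $\mathcal E$, the quantities $1-\alpha M(s)$ and $1-\alpha M\{s-U_j(s)\}$ have ratio $1+o(1)$. For each fixed $j$ and $\zeta$, change variables to $v=s-U_j(s)$. This gives
$$\int_{\mathcal I'}\frac{w(s)}{1-\alpha M(s)}\,ds\le\{1+o(1)\}\int_{\mathbb R}\frac{M'(v)}{1-\alpha M(v)}\,dv\le\frac{1+o(1)}{C_\alpha}.\tag{A.3}$$

**Step 2: power at a given budget.** Suppose that $s\in\mathcal I$ and $w_0\ge w(s)$, and that $y_0=\log(tw_0/t_*)$ lies in $[-C,CT]$. We claim that
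$$Q(t)\le\psi+h\big\{y_0-\operatorname{av}_jF_{\kappa'}(\gamma\tau_j)+o(1)\big\}.\tag{A.4}$$

First let $L\theta_j\le T$. By (A.1), the means of the two statistics are at most $a_j=\mu\sqrt{1-(\tau_j+d_j)/L}$ and $b_j(s)$. Increase them to these values. Given $P_j^{(2)}=e^{-U_j}$, the probability of passing is at most $B_{a_j}\{te^{U_j}\omega_j(s-U_j)\}$. On $\mathcal E$, bound this by the tangent at $p_0=te^{U_j}w_0=t_*e^{y_0+U_j}$, namely
$$B_{a_j}(p_0)+p_0B_{a_j}'(p_0)\left\{\frac{\omega_j(s-U_j)}{w_0}-1\right\}.\tag{A.5}$$
Apply Lemma A.3 and take expectations. With $r_j=\{1+o(1)\}w_j(s)/w_0-1$, we obtain
$$Q_j(t)\le\psi+h\big\{y_0+H(\gamma\tau_j)-\gamma\tau_j-\gamma d_j+r_j+(\kappa-\kappa')\gamma\tau_j+o(1)\big\}.\tag{A.6}$$
The nonnegative term $(\kappa-\kappa')\gamma\tau_j$ has been added for use in the next case.

Now let $L\theta_j>T$. Passing is a test of level at most $t$, based on two independent normal variables of unit variance. By (A.1), their mean vector has length at most $a=\mu\sqrt{1-d_j/L}$. The Neyman–Pearson lemma and Lemma A.3 give
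$$Q_j(t)\le B_a(2t)\le\psi+h(C\log L-\gamma d_j).$$
This implies (A.6) for large $m$, because $y_0\ge-C$, $H(v)\ge v$, $r_j\ge-1$ and $\tau_j=\log^2L$.

All the error terms are uniform in $j$, and $\operatorname{av}_jr_j\le o(1)$. Averaging (A.6) and using (A.1) proves (A.4).

**Step 3: lower bound for Method 1.** Consider any subsequence along which $\bar\tau\to\tau\in[0,\infty]$, and set $J_\kappa(\infty)=J_{\kappa'}(\infty)=\infty$. Let $0<c<J_\kappa(\tau)$ and $K=cL$. Choose $\delta$, $\kappa'$ and $c'$ with $(1+\delta)c<c'<J_{\kappa'}(\tau)$. We have
$$\frac{C_\alpha}L\int_{\mathcal I'}e^{F_{\kappa'}(s\bar\tau/L)}\,ds\to J_{\kappa'}(\tau)>c'.$$
By (A.3), for large $m$ there is an $s\in\mathcal I'$ with
$$w(s)\le w_0:=\frac{1-\alpha M(s)}{c'L}\,e^{F_{\kappa'}(s\bar\tau/L)}.$$
By (A.2),
$$y_0=\log\{(1+\delta)c/c'\}+F_{\kappa'}(\gamma\bar\tau)+o(1).$$
This lies in $[-C,CT]$, since $F_{\kappa'}$ is bounded below and Lipschitz. As $F_{\kappa'}$ is convex, (A.4) and Jensen's inequality give
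$$Q(t)\le\psi+h\big[\log\{(1+\delta)c/c'\}+o(1)\big].$$
The logarithm is negative and $h\asymp L^{-1/2}$. By Lemma A.4(a), the power is less than $\psi$, so $K_m\ge cL$.

Thus $\liminf K_m/L\ge J_\kappa(\tau)\ge c(\kappa)$ along every such subsequence. This proves the lower bound in part 1. It also shows that $K_m/L\to c(\kappa)$ forces $\bar\tau\to\tau_\kappa$. Together with Lemma A.2, this proves part 2.

**Step 4: lower bound for Method 2.** Suppose that $K_m<K=L^{1+x_0}$ along a subsequence, for a fixed $x_0\ge0$. Fix a small $\iota>0$ and $\nu\in(0,1/2)$. By (A.3), we can find an $s$ with $\gamma\le\gamma_0+\iota$, and another with $\gamma\ge\gamma_1-\iota$, at which $w(s)\le w_0:=C/L$. At both points $y_0=x_0\log L+O(1)$. At both points the power is at least $\psi$, so Lemma A.4(a) requires $Q(t)\ge\psi-h$.

Suppose that $\gamma\tau_j\le\nu\log L$, so that $j$ falls under the first case of Step 2. The event $\{|\zeta+b_j|<z(\lambda)\}$ is contained in $\mathcal E$. Its probability is at least $(1-\lambda)e^{-b_j^2/2}\ge L^{-\nu}/C$. On this event $j$ does not pass, whereas the bound (A.5) is at least $\psi/2$. For such $j$ we may therefore subtract $L^{1/2-\nu}/C$ inside the braces in (A.6).

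Apply this at the first point. Since $y_0=O(\log L)$ and $F_{\kappa'}$ is bounded below, $Q(t)\ge\psi-h$ allows only $o(m)$ such indices. Hence all but $o(m)$ indices have $\tau_j\ge\nu\log L/(\gamma_0+\iota)$.

Now apply (A.4) at the second point. Since $F_{\kappa'}(v)/v\to\kappa'$ as $v\to\infty$, we get
$$x_0\ge\kappa'\nu\,\frac{\gamma_1-\iota}{\gamma_0+\iota}.$$
Letting $\iota\downarrow0$, $\nu\uparrow1/2$ and $\kappa'\uparrow\kappa$ proves the lower bound in part 3.

**Step 5: attainment.** Use (4.2) and (4.3), and let $G(y)$ be the length of $\{g_*\ge y\}$. For $\gamma\in\Gamma$ and a small fixed $\delta>0$, take
$$t=\frac{(1-2\delta)\alpha\psi\varepsilon}{1-\alpha M_*(\gamma)} .$$
Solving $g_*(p)=y$ shows that
$$G(y)=\{1+o(1)\}\frac{M_*'(\gamma)}{Ly}\qquad\text{uniformly for }\log y=\gamma L+O(T).$$
In particular, $G(\lambda/t)\asymp t/L$. Therefore
$$A(t)=\lambda G(\lambda/t)+t\int_{G(\lambda/t)}^1g_*(p)\,dp=t\{M_*(\gamma)+o(1)\},$$
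and the first hypothesis of Lemma A.4(b) holds.

Let $\mu=\mu(\gamma,K)$ and $U=f(\zeta+\mu\sqrt{\tau/L})$. On $\mathcal E$, (4.1) gives
$$\log\frac{G(e^{-U}/t)}{t_*}=U+\log\frac{(1-2\delta)K}{c(\kappa)L}+F_\kappa(\gamma\tau_\kappa)+o(1).$$
For Method 2, the restriction $P^{(2)}_j\le\lambda$ removes probability at most $\bar\Phi\{\mu\sqrt{\tau/L}-z(\lambda)\}$. By (4.3), this is $o(L^{-1/2})=o(h)$. Lemma A.1(a) allows us to apply Lemma A.3 with $d=(1+\kappa_j)\tau+o(1)$. Averaging over $\zeta$ and $j$, we obtain for both methods
$$Q(t)\ge\psi+h\left\{\log\frac{(1-2\delta)K}{c(\kappa)L}+F_\kappa(\gamma\tau_\kappa)-F_\kappa(\gamma\tau)+o(1)\right\}.$$
This holds uniformly on $\Gamma$. By monotonicity it also holds for all larger $\mu$.

For Method 1, $\tau\to\tau_\kappa$, so the expression in braces has a positive limit when $K=c(\kappa)L/(1-3\delta)$. For Method 2, $F_\kappa(\gamma\tau)\le\kappa\gamma_1\tau$, so the expression exceeds one when
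$$K=CLe^{\kappa\gamma_1\tau}=L^{1+\kappa\gamma_1/(2\gamma_0)+o(1)}$$
with $C$ large. In each case Lemma A.4(b) gives $K_m\le K$ for large $m$. Letting $\delta\downarrow0$ completes parts 1 and 3.

**Step 6: the BY method.** The proof of Lemma A.4 applies to BY with $\Lambda=\|\Omega\|$, $A(t)=\min(1,t/\ell_m)$ and $Q(t)=B_\mu\{A(t)\}$. At $t=(1\pm2\delta)\alpha\psi\varepsilon$ and $\mu=\mu(\gamma,K)$, Lemma A.3 gives
$$Q(t)=\psi+h\big[\log\{(1\pm2\delta)K/\ell_m\}+o(1)\big].$$
Hence $K_m/\ell_m\to1$, which is part 4. ∎

## Appendix B

### Proof of Theorem 3.2

Pass to a subsequence along which the empirical distribution of the pairs $(\eta_j,\theta_j)$ converges weakly. Let $(\eta,\theta)$ be any point in the support of the limit. We prove the upper bounds of part 1 for every such point, allowing $\eta$ or $\theta$ to be zero.

For $u>0$, put $s(u)=g\{2\bar\Phi(u\sqrt{2L})\}$. This is finite and nondecreasing in $u$. Every count below has expectation at least a positive power of $m$, so it is concentrated by Lemma A.1(b).

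**Step 1: two necessary conditions.** Suppose that the power tends to one at $(\gamma,r)$. Fix $v>\sqrt{r\eta}$ and $\delta>0$. Each neighbourhood of $(\eta,\theta)$ contains a positive fraction of the pairs $(\eta_j,\theta_j)$. So, with probability tending to one, at least $m\varepsilon/C$ signals satisfy
$$S_j\le s(v),\qquad P^{(2)}_j\ge m^{-r\theta-\delta}.\tag{B.1}$$
Only $o_P(m\varepsilon)$ signals are missed. Hence, with probability tending to one, some rejected $j$ satisfies (B.1). In particular, $s(v)>0$ for large $m$.

The first condition holds for all three methods:
$$s(v)\ge m^{\gamma-r\theta-u^2-o(1)}s(u)\qquad\text{if }0<u<\sqrt\gamma.\tag{B.2}$$
Otherwise, for some $\delta\in(0,\gamma-u^2)$, we have $s(v)<m^{\gamma-r\theta-u^2-2\delta}s(u)$ along a subsequence. Consider the true nulls $k$ with
$$|Z_k^{(1)}|\ge u\sqrt{2L},\qquad P_k^{(2)}\le m^{-\gamma+u^2+\delta}.$$
Each has $P^{(2)}_k\le\lambda$, and has a smaller ratio $P^{(2)}_k/S_k$ than the rejected $j$ in (B.1). So all of them are rejected. Their number is $m^{1-\gamma+\delta-o(1)}$, whereas there are about $m^{1-\gamma}$ signals. The FDR then tends to one, which is a contradiction.

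The second condition holds for Method 3:
$$s(u)\le m^{\gamma+r\theta+(u-\sqrt{r\eta})^2+o(1)}s(v)\qquad\text{if }u>v\text{ and }\gamma+(u-\sqrt{r\eta})^2<1.\tag{B.3}$$
Indeed, rejection of $j$ implies $P_j^{(2)}\le\lambda W_j$, and hence $P^{(2)}_j\operatorname{av}_kS_k\le S_j$. With probability tending to one, at least $m^{1-\gamma-(u-\sqrt{r\eta})^2-\delta}$ signals have $|Z_k^{(1)}|\ge u\sqrt{2L}$, and so have $S_k\ge s(u)$. Combining this with (B.1) and letting $\delta\downarrow0$ proves (B.3).

**Step 2: upper bounds on the efficiency.** Let $E>0$ be smaller than the efficiency. The power then tends to one at $(\gamma,r)$ whenever $\gamma\le rE$ and $\gamma<1$. Take $r$ small and $\gamma=rE$.

If $E>\theta+\eta$, then (B.2) fails for $u=v$ slightly larger than $\sqrt{r\eta}$. Thus $E\le\theta+\eta$.

For nearly bounded calibrators, $1=\int g\le g(0)m^{-u^2}+s(u)$, so $s(u)\ge1/2$ for large $m$. Also $s(v)\le m^{o(1)}$. Letting $u\downarrow0$ in (B.2) gives $E\le\theta$.

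For Method 3 we may assume that $\eta>0$, since otherwise (3.2) equals $\theta+\eta$. Fix $q>1$ and $\iota>0$, and put $v_i=(1+\iota)q^{-i}\sqrt{r\eta}$. For $i=1,\dots,N$, apply (B.3) with signal strength $rq^{-2i}$, an arbitrarily small sparsity exponent, and $(u,v)=(v_{i-1},v_i)$. Its side condition holds if $r$ is small enough. Multiplying these inequalities gives
$$\limsup\frac1L\log\frac{s(v_0)}{s(v_N)}\le r\,\frac{\theta+\eta\{(1+\iota)q-1\}^2}{q^2-1}.$$
For large $N$, (B.2) at $(rE,r)$ bounds the left side below by $rE-r\theta-v_N^2$. Letting $N\to\infty$ and $\iota\downarrow0$, we find
$$E\le\theta+\frac{\theta+\eta(q-1)^2}{q^2-1}.\tag{B.4}$$
Take $q=1/(1-\chi_*)$, or let $q\downarrow1$ if $\theta=0$. The right side becomes $\theta+\chi_*\eta$, which equals (3.2).

**Step 3: proof of part 2.** By Lemma A.1(a) and Condition 1,
$$\operatorname{av}_j\{\eta_j+(1+\kappa)\theta_j\}\le1+o(1).$$
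Some support point therefore satisfies $\eta+(1+\kappa)\theta\le1$. At this point $\theta\le1/(1+\kappa)$, which gives the bound for nearly bounded calibrators. The value $E_3$ of (3.2) at this point satisfies
$$E_3^2=\theta(E_3+\eta)\le\theta\{E_3+1-(1+\kappa)\theta\}\le\frac{(E_3+1)^2}{4(1+\kappa)} .$$
Hence $E_3\le1/(2\sqrt{1+\kappa}-1)$.

**Step 4: attainment in part 1.** Both $\hat\pi_0$ and $\hat\delta_0$ are at most $2/(1-\lambda)$. The power therefore tends to one if, for some $\delta>0$, all but $o_P(m\varepsilon)$ signals have $P^{(2)}_j\le\lambda$ and a weighted $p$-value below $m^{-\gamma-\delta}$. The same argument, applied to the least squares $p$-values, shows that the power of BY tends to one when $r>\gamma$.

Take $g(p)=(1-\chi)p^{-\chi}$ with $0\le\chi<1$. For a signal, $P^{(2)}_j=m^{-r\theta+o_P(1)}$ and $P^{(2)}_j/S_j=m^{-r(\theta+\chi\eta)+o_P(1)}$. So Methods 1 and 2 have efficiency at least $\theta+\chi\eta$.

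For Method 3, a Gaussian integral gives $\mathbb E\operatorname{av}_kS_k\le1+m^{-\gamma+r\eta\chi/(1-\chi)+o(1)}$. By Markov's inequality, a signal has
$$\frac{P^{(2)}_j}{W_j}\le m^{o_P(1)}\left[m^{-r(\theta+\chi\eta)}+m^{-\gamma-r\{\theta-\eta\chi^2/(1-\chi)\}}\right].$$
Both exponents are less than $-\gamma$ if $\chi<\chi_*$ and $r(\theta+\chi\eta)>\gamma$. Taking $\chi=0$, $\chi\uparrow\chi_*$ and $\chi\uparrow1$ gives the three suprema. ∎

### Proof of the bound in Remark 2

Without the cap, (B.2) is unchanged as long as the FDR is controlled. Rejection of $j$ still implies
$$P_j^{(2)}\operatorname{av}_k\{S_k\mathbb I(P_k^{(2)}>\lambda)\}\le S_j .$$
A signal has $P^{(2)}_k>\lambda$ with probability at least $(1-\lambda)m^{-r\theta_k}$, independently of $S_k$. Counting only such signals proves (B.3) with $2r\theta$ in place of $r\theta$, provided that $\gamma+r\theta+(u-\sqrt{r\eta})^2<1$. The numerator in (B.4) becomes $2\theta+\eta(q-1)^2$. Minimizing over $q$ gives $E\le\sqrt{\theta^2+2\eta\theta}$. ∎
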